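# Edge effects in semiparametric index approximation: when the orientation is not root-$n$ estimable

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the orientation of the best single-index approximation of a regression function, for a linear exponential contrast and without a single-index model. The covariates range over finitely many known, disjoint, $k$-dimensional ellipsoids. This is the case when $k$ continuous covariates are trimmed to a ball and the others take finitely many values. We assume that the optimum is unique and nondegenerate, that the projected ellipsoids have distinct endpoints, and that a misfit condition holds at one endpoint. The last condition is generic when two projections overlap. For a positive design density and a regression function of Hölder smoothness $s>k+1$, the local minimax rate is $n^{-s/(2s+1)}$ if $k=1$, $(\log n/n)^{1/2}$ if $k=2$, and $n^{-1/2}$ if $k\ge3$. For $k\le2$, even infinite smoothness does not allow root-$n$ estimation. For $k=1$ we also study joint cross-validation of the orientation and the bandwidth, with a compactly supported kernel. If the smallest admissible bandwidth has order $n^{-\beta}$, $1/3<\beta\le1/2$, the estimated orientation has a cube-root limit law.

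## 1 Introduction

Let $(Y_i,X_i)$, $1\le i\le n$, be a sample from $(Y,X)\in\mathbb R\times\mathbb R^d$. Write $m(x)=E(Y|X=x)$, and $x\theta$ for the inner product. In a single-index model, $m(x)$ depends on $x$ only through some index $x\theta$, and the orientation $\theta$ can be estimated at rate $n^{-1/2}$ (Ichimura (1993), Härdle, Hall and Ichimura (1993)). Without this model, one can still put $r_\theta(t)=E(Y|X\theta=t)$ and look for
$$\theta_\psi=\arg\max_{\theta\in\Theta}E\,\psi\big(Y,r_\theta(X\theta)\big),\qquad \psi(y,r)=B(r)+C(r)y. \tag{1}$$

For least squares, $\theta_\psi$ is the first projection pursuit direction, which Hall (1989) estimated at rate $n^{-1/2}$ when $X$ has a density. Delecroix, Hristache and Patilea (1999), hereafter DHP, consider general linear exponential contrasts. They require a density only for $X\theta$, in order to admit discrete covariates, and they condition on $X$ lying in a fixed compact set. They state that maximizing a leave-one-out criterion jointly in $\theta$ and the bandwidth gives a root-$n$ normal orientation and a bandwidth of order $n^{-1/5}$. Misspecified index models were studied further by Ichimura and Lee (2010) and Andresen (2014).

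These works operate under conditions that make $r_\theta$ smooth. We ask whether smoothness of the law of the data would suffice. The answer is negative, whatever the estimator. Consider
$$Y=Z+2W+3ZW+\epsilon, \tag{2}$$
where $Z\sim U[-1,1]$, $W\sim\text{Bernoulli}(1/2)$ and $\epsilon\sim\mathcal N(0,1)$ are independent. Among the indices $Z+\vartheta W$, $1/2\le\vartheta\le3/2$, least squares selects $\vartheta=1$. We show that, in a Hölder neighborhood of (2) of order $s>2$, the minimax rate for this coefficient is $n^{-s/(2s+1)}$.

The reason is that the two groups project onto overlapping intervals. Where one interval ends, $r_\theta$ jumps, unless the groups have the same regression at that point. The jump moves with $\theta$, so the first-order condition for (1) contains point values of $m$. Under a single-index model the jump is absent at the optimum.

With $k$ continuous covariates in a ball, the jump is replaced by a singularity $t_+^{(k-1)/2}$. Under the assumptions of Section 2, we obtain the minimax rate for every $k$ and find that $k=2$ is critical. This case also includes a design with a bounded density on two discs in the plane, so discrete covariates are not essential. For $k=1$ we obtain the limit behavior of the DHP estimator, and we show that the approximating function is harder to estimate than $m$ itself.

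We know of no earlier lower bound of this kind for $\theta_\psi$. The closest phenomena arise in working models that are discontinuous by construction. Bühlmann and Yu (2002) and Banerjee and McKeague (2007) find cube-root limits, in the sense of Kim and Pollard (1990), when a step function is fitted to a smooth regression. Horowitz (1992) improves the cube-root rate of the maximum score estimator by smoothing. Here the link is unrestricted, and the projection itself creates the discontinuity. The effect of jumps on cross-validated bandwidths was studied for densities by van Es (1992). Our upper bound follows the plug-in and linearization approach of Goldstein and Messer (1992).

Section 2 describes the model and two estimators. Section 3 gives the results. The appendix first lists the probabilistic tools and then contains the proofs.

## 2 Definitions and assumptions

### 2.1 Model assumptions

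Let $d\ge2$, $1\le k\le d$, and let $\mathbb B$ be the closed unit ball of $\mathbb R^k$. The support $A$ of $X$ is the union of known, pairwise disjoint *cells*
$$A_j=\{w_j+\Lambda_jz:\ z\in\mathbb B\},\qquad j=1,\dots,J,$$
where $\Lambda_j$ is a $d\times k$ matrix of rank $k$. If $A$ comes from trimming, the sample consists of the retained observations.

We identify a function $u$ on $A$ with $J$ functions $u_j$ on $\mathbb B$. Integrals $\int\cdot\,dx$ and Hölder norms $\|\cdot\|_s$ refer to the coordinates $z$. For integer $s$ we use the $C^s$ norm. The coordinate of $X_i$ in its cell is $Z_i$. The symbol $\lesssim$ denotes inequality up to a constant factor.

The set $\Theta$ is a compact subset of $\{\theta:\theta_1=1\}$ on which every $\Lambda_j^T\theta$ is nonzero. Hence $X\theta$ has a density. We write $\tilde x$ for the last $d-1$ components of $x$, and $\partial$ for the gradient in $\tilde\theta$.

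Let $(Q_\mu)_{\mu\in I}$ be a nondegenerate natural exponential family with open parameter set, indexed by its mean, such as the normal, Bernoulli or Poisson family. As in DHP, $B$ and $C$ have locally Lipschitz second derivatives on $I$, with $B'(r)+rC'(r)=0$ and $C'>0$. The contrast may or may not be the log-likelihood of $Q$.

**Assumption 1** $X$ has a positive density $f$ on $A$, and $Y$ has law $Q_{m(x)}$ given $X=x$. The norms $\|f\|_s$ and $\|m\|_s$ are finite for some $s>k+1$.

We index the law by $u=(f,fm)$. Let $U_\theta[u]=(D_\theta,N_\theta)$ be the Lebesgue density of the image of $u\,dx$ under $x\mapsto x\theta$, so that $r_\theta=N_\theta/D_\theta$. Define
$$\Phi(D,N)=D\,B(N/D)+N\,C(N/D),\qquad \Phi(0,0)=0.$$
This function is homogeneous of degree one, with gradient $\Phi'=(B(r),C(r))$ at $r=N/D$. The criterion in (1) equals
$$M(\theta,u)=\int\Phi\big(U_\theta[u](t)\big)\,dt. \tag{3}$$
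Formula (3) makes sense even if $f$ does not integrate to one.

Put $\lambda_j=|\Lambda_j^T\theta|$ and $\alpha_j=\Lambda_j^T\theta/\lambda_j$. Cell $j$ projects onto an interval with two *edges* $e=(j,\pm)$. Their positions, and the points of $A_j$ lying above them, are
$$t_e(\theta)=w_j\theta\pm\lambda_j,\qquad x_e(\theta)=w_j\pm\Lambda_j\alpha_j.$$
Note that $\partial t_e=\tilde x_e$. An edge is *covered* if $t_e$ is interior to the projection of another cell. In that case, $r^e_\theta(t)=E(Y|X\theta=t,\ X\notin A_j)$ is defined near $t_e$. A covered edge is *active* if
$$m(x_e)\ne r^e_\theta(t_e).$$

Fix $u_0=(f_0,f_0m_0)$.

**Assumption 2** $M(\cdot,u_0)$ has a unique maximizer $\theta_0$, interior to $\Theta$. The $2J$ numbers $t_e(\theta_0)$ are distinct, and $H=-\partial^2M(\theta_0,u_0)$ is positive definite.

**Assumption 3** At $(\theta_0,u_0)$, some edge is active.

Lemma 2 below shows that $H$ exists once the edges are distinct. No edge is active under a single-index model with orientation $\theta_0$. For $k\le2$, a covered edge violates the smoothness of $D_\theta$ required in Assumption 2 of DHP. Our results therefore show that their assumption cannot be replaced by smoothness of $f$ and $m$. As in their paper, $\Theta$ is part of the definition of the target, since large coefficients on discrete covariates can separate the cells completely.

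**Lemma 1** *Let Assumptions 1 and 2 hold in parts 1 and 2.*

1. *Assumption 2 persists under small perturbations of $u_0$ in $\|\cdot\|_2$. So does Assumption 3, if it holds.*
2. *If some edge is covered, Assumption 3 can be obtained by adding to $m_0$ an arbitrarily small multiple of a suitable $C^\infty$ function.*
3. *For every $k$, $\psi$ and $Q$, Assumptions 1–3 hold for some $u_0\in C^\infty$ and some $\Theta$, with $A=\mathbb B\times\{0,1\}$. The same is true for a union of two discs in $\mathbb R^2$.*

**Proof:** See Appendix 2. ■

### 2.2 The estimators of $\theta_\psi$

The first estimator smooths within each cell before projecting. Fix an integer $p>s$ and a $C^\infty$ probability density $\varpi$ on $\mathbb R^k$ supported in $\mathbb B$. With $\xi_i=(1,Y_i)$, set
$$K^*_h(z,z')=\sum_{q=1}^p(-1)^{q+1}\binom pq(qh)^{-k}\,\varpi\Big(\frac{z'-(1-qh)z}{qh}\Big),$$
$$\check u_j(z)=\frac1n\sum_{i=1}^n\xi_i\,1\{X_i\in A_j\}\,K_h^*(z,Z_i).$$
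Take $h=n^{-1/(2s+1)}$ if $k=1$ and $h=n^{-1/(2s)}$ if $k\ge2$. Let $\check\theta$ maximize $M(\cdot,\check u)$ over $\Theta$. If $\check u$ leaves the cone $\{D>0,\ N/D\in I\}$, let $\check\theta$ be any point of $\Theta$.

The second estimator is that of DHP, which projects before smoothing.

**Condition K** $K$ is a symmetric Lipschitz probability density supported in $[-1,1]$. Moreover, $a_n=an^{-\beta}$ with $a>0$ and $0<\beta\le1/2$, while $b_n\to0$ and $b_n/a_n\to\infty$.

Let $\hat r^{\,i}_{\theta,h}$ be the Nadaraya–Watson regression of $Y$ on $X\theta$, with kernel $K_h=K(\cdot/h)/h$, computed without observation $i$. Define
$$(\hat\theta,\hat h)=\arg\max_{\theta\in\Theta,\ a_n\le h\le b_n}\hat S(\theta,h),\qquad \hat S(\theta,h)=\frac1n\sum_{i=1}^n\psi\big(Y_i,\hat r^{\,i}_{\theta,h}(X_i\theta)\big).$$
For $k=1$, the proof of Lemma 4 shows that $\hat S$ is well defined with probability tending to one. The normality theorem of DHP uses $1/5<\beta<1/2$ and $b_n=1/\log n$.

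## 3 Convergence results

### 3.1 The parametric part

Let $\mathcal U(\eta)$ be the set of laws satisfying Assumption 1 with $\|u-u_0\|_s\le\eta$. Put
$$\rho_n=\begin{cases}n^{-s/(2s+1)},&k=1,\\ (\log n/n)^{1/2},&k=2,\\ n^{-1/2},&k\ge3.\end{cases}$$

**Theorem 1** *Let Assumptions 1–3 hold.*

*a) For every sufficiently small $\eta>0$,*
$$\inf_{\theta_n^*}\ \sup_{u\in\mathcal U(\eta)}E_u|\theta_n^*-\theta_\psi(u)|\asymp\rho_n,$$
*where the infimum is over all estimators. The rate is attained by $\check\theta$. The lower bound remains valid when $f=f_0$ is known.*

*b) Let $k\le2$ and $u_0\in C^\infty$. Let $\mathcal O$ be the nonempty open set of $m\in C^\infty(A)$ for which $(f_0,f_0m)$ satisfies Assumptions 1–3. For any sequence of estimators, the set of $m\in\mathcal O$ at which $\theta_n^*-\theta_\psi=O_P(n^{-1/2})$ is meagre in $\mathcal O$.*

**Proof:** See Appendix 2. ■

Part b) also rules out a root-$n$ theorem that is only pointwise in the underlying law.

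Now let $k=1$. A *crossing* is a pair $(e,l)$ such that $t_e$ is interior to the projection of $A_l$. Let $x_{el}$ be the point of $A_l$ with $x_{el}\theta=t_e$, and let $U_e^\pm=U_\theta(t_e\pm)$ be the one-sided limits. With $\xi=(1,Y)$, define
$$\kappa_{el}=\frac{\tilde x_e-\tilde x_{el}}{\lambda_l},\qquad \Omega_e=\Phi'(U_e^-)-\Phi'(U_e^+),\qquad \sigma_{el}^2=f(x_{el})\,E\big[(\Omega_e\cdot\xi)^2\,\big|\,X=x_{el}\big].$$
We have $\kappa_{el}\ne0$, because $x_e\ne x_{el}$, $(x_e-x_{el})\theta=0$ and $\theta_1=1$. The edge $e$ is active exactly when $r_\theta$ jumps at $t_e$. In that case the second component $\Omega_{e,2}$ is nonzero and $\sigma_{el}>0$. Otherwise $\Omega_e=0$.

Let $\mathsf K$ be the distribution function of $K$, and put $\mathsf d(U,V)=\Phi(U)-\Phi'(V)\cdot U$. This quantity is nonnegative, and vanishes exactly when $U$ and $V$ have the same ratio $N/D$. Define
$$\Gamma_1(\theta)=\sum_{e\text{ covered}}\int_{-1}^1\mathsf d\Big(U_e^{\operatorname{sgn}v},\ (1-\mathsf K(v))U_e^-+\mathsf K(v)U_e^+\Big)dv,$$
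$$\Gamma_2(\theta)=\frac12\int K^2\int_{\{D_\theta>0\}}C'(r_\theta(t))\operatorname{var}(Y|X\theta=t)\,dt.$$
Both are positive at $\theta_0$ under Assumption 3.

**Theorem 2** *Let $k=1$, and let Assumptions 1–3 and Condition K hold. The data have law $u_0$, and all constants are evaluated at $(\theta_0,u_0)$. Differences of orientations are identified with their last $d-1$ components.*

*a) If $\beta<1/2$, then $\hat h/a_n\to1$ in probability. If $\beta=1/2$, then $\sqrt n\,\hat h\to\max\{a,(\Gamma_2/\Gamma_1)^{1/2}\}$ in probability.*

*b) If $\beta>1/3$, then*
$$n^{1/3}(\hat\theta-\theta_0)\xrightarrow{\mathcal D}\arg\max_{v\in\mathbb R^{d-1}}\Big\{\sum_{(e,l)}\sigma_{el}\mathbb W_{el}(\kappa_{el}\cdot v)-\tfrac12v^THv\Big\},$$
*where the $\mathbb W_{el}$ are independent two-sided Brownian motions. The maximizer is almost surely unique and nonzero.*

*c) If $\beta<1/3$, then $(\hat\theta-\theta_0)/a_n\to-H^{-1}\partial\Gamma_1(\theta_0)$ in probability.*

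**Sketch of the proof:** The full argument is in Appendix 2.

*Step 1* A jump makes the smoothing loss $\Gamma_1h+\Gamma_2/(nh)$ to first order. This determines $\hat h$.

*Step 2* As $\theta$ varies, observations cross the jumps. This gives the criterion a Brownian component.

*Step 3* That component displaces the maximizer by order $n^{-1/3}$, while the smoothing loss displaces it by $O(\hat h)$. We compare the two effects. ■

We do not treat the boundary value $\beta=1/3$.

**Example.** In (2), take $\psi(y,r)=2ry-r^2$. The projections overlap on $[\vartheta-1,1]$, and
$$E\big[m(X)-r_\theta(X\theta)\big]^2=\frac18\int_{\vartheta-1}^1(3t-4\vartheta+2)^2dt=\frac{(5-4\vartheta)^3+(1+\vartheta)^3}{72}.$$
The derivative is $\frac38(\vartheta-1)(11-7\vartheta)$. Hence the optimum on $[1/2,3/2]$ is $\vartheta=1$, with $H=3/2$.

At the optimum, $r_\theta$ jumps from $0$ to $-1$ at $t=0$, and from $3/2$ to $2$ at $t=1$. The two crossings have $|\kappa_{el}|=1$, and $\sigma_{el}^2$ equals $5/4$ and $17/64$. For $1/3<\beta\le1/2$, Brownian scaling gives a multiple of Chernoff's law:
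$$n^{1/3}(\hat\vartheta-1)\xrightarrow{\mathcal D}(97/36)^{1/3}\arg\max_v\{\mathbb W(v)-v^2\}.$$
Moreover, $\Gamma_1=c_K\{(1+\vartheta)^2+(5-4\vartheta)^2\}$, where $c_K>0$ depends only on $K$. For $\beta<1/3$ we therefore have $(\hat\vartheta-1)/a_n\to8c_K/3\ne0$. In both cases $\check\theta$ converges strictly faster.

### 3.2 The nonparametric part

Let $g_u(x)=r_{\theta_\psi(u)}(x\theta_\psi(u))$ be the best index approximation under the law $u$.

**Corollary 1** *Let $k=1$ and let Assumptions 1–3 hold. For every sufficiently small $\eta>0$,*
$$\inf_{g_n^*}\ \sup_{u\in\mathcal U(\eta)}E_u\int_A(g_n^*-g_u)^2dx\asymp n^{-s/(2s+1)}.$$

**Proof:** See Appendix 2. ■

For comparison, $m$ is univariate on each cell, so it can be estimated with integrated squared risk of order $n^{-2s/(2s+1)}$. Passing to the index approximation halves the exponent.

## 4 Appendix

### 4.1 Appendix 1: probabilistic tools

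**Proposition 1** (Le Cam's and Pinsker's inequalities; see Tsybakov (2009), Chapter 2) *Suppose that $n\,\mathrm{KL}(P_1,P_0)\le1/8$ and that the targets under $P_0$ and $P_1$ are at distance at least $2\rho$. For any estimator based on $n$ observations, the two probabilities of an error of at least $\rho$ add up to at least $3/4$.*

**Proposition 2** *Let $\mathbb U_ng$ be the average of a completely degenerate kernel $g$ of order $q$ over all $q$-tuples of distinct observations. For $p\ge2$,*
$$\|\mathbb U_ng\|_{L^p}\le c_{p,q}\big(n^{-q/2}\|g\|_{L^2}+n^{-(q+1)/2+1/p}\|g\|_{L^p}\big).$$

This follows from decoupling (de la Peña and Giné (1999), Theorem 3.1.1) and the Rosenthal-type inequality in Section 2 of Giné, Latała and Zinn (2000). That inequality bounds the $p$th moment of the unnormalized sum by a constant times
$$\sum_{S\subset\{1,\dots,q\}}n^{|S|+(q-|S|)p/2}\,E_S(E_{S^c}g^2)^{p/2}.$$
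For $S\neq\emptyset$, apply Jensen's inequality.

**Proposition 3** *Let $P_n$ be the empirical measure. Call a class Euclidean if its $L^2$ covering numbers, relative to its envelope, have a polynomial bound uniform in the measure.*

1. (van der Vaart and Wellner (1996), Theorem 2.14.1) *For a Euclidean class with envelope $F$, $E\sup_g|(P_n-P)g|\lesssim n^{-1/2}\|F\|_{L^2}$.*
2. (ibid., Theorem 2.11.22) *Let $\{g_{n,v}\}$, with $v$ in a compact set, be uniformly Euclidean classes. Suppose that they are asymptotically equicontinuous in $L^2$, and that their envelopes are bounded in $L^2$ and satisfy Lindeberg's condition. If the covariances converge, then $\sqrt n(P_n-P)g_{n,v}$ converges weakly, in the uniform norm, to the corresponding Gaussian process.*
3. (ibid., Theorem 3.2.2) *Suppose that processes on a Euclidean space converge weakly, uniformly on compact sets, to a continuous process with a unique maximizer. Then any tight sequence of their maximizers converges in law to that maximizer.*
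4. (Kim and Pollard (1990), Lemma 2.6) *A continuous Gaussian process on a Euclidean space, whose increments between distinct points have positive variance, almost surely has at most one maximizer.*

### 4.2 Appendix 2: proofs

Put $\gamma=(k-1)/2$ and $\tau_j=(t-w_j\theta)/\lambda_j$. Slicing the ball gives
$$U_\theta[u](t)=\sum_j\lambda_j^{-1}(1-\tau_j^2)_+^\gamma\ \bar u_j(\alpha_j,\tau_j), \tag{4}$$
where
$$\bar u_j(\alpha,\tau)=\int_{v\in\mathbb R^{k-1},\,|v|\le1}u_j\big(\tau\alpha+\sqrt{1-\tau^2}\,O_\alpha v\big)\,dv.$$
Here $O_\alpha$ is an orthonormal frame of $\alpha^\perp$, chosen locally as a smooth function of $\alpha$. For $k=1$, read $\bar u_j(\alpha,\tau)=u_j(\tau\alpha)$ and $(1-\tau^2)_+^0=1\{|\tau|\le1\}$.

Let $\mathcal V$ be a small closed ball around $\theta_0$ on which the edges stay distinct. Let $\mathcal W=\{u:\|u-u_0\|_2\le\eta_0\}$, with $\eta_0$ small and no normalization imposed on $u$. Set
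$$a_\theta(x)=\Phi'\big(U_\theta[u](x\theta)\big),\qquad L_{\theta,u}(\Delta)=\partial\int_Aa_\theta(x)\cdot\Delta(x)\,dx.$$
The constants in the next two lemmas are uniform over $\mathcal V\times\mathcal W$.

**Lemma 2** *Let $u,u'\in\mathcal W$ and $\Delta=u'-u$.*

1. *$M(\cdot,u)$ is continuous on $\Theta$, and $\sup_\Theta|M(\cdot,u')-M(\cdot,u)|\lesssim\|\Delta\|_0$.*
2. *$M(\cdot,u)$ is $C^2$ on $\mathcal V$, and $\sup_{\mathcal V}|\partial^2M(\cdot,u')-\partial^2M(\cdot,u)|\lesssim\|\Delta\|_2$.*
3. *On $\mathcal V$, $\ \partial M(\theta,u')-\partial M(\theta,u)=L_{\theta,u}(\Delta)+O(\|\Delta\|_0\|\Delta\|_1)$.*

**Proof:** The function $\Phi$ is Lipschitz on any cone in which $N/D$ ranges over a compact subinterval of $I$. By (4) and dominated convergence, $\theta\mapsto U_\theta[u]$ is continuous in $L^1$. Also $\int|U_\theta[\Delta]|\lesssim\|\Delta\|_0$. This proves part 1.

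For the other parts we change variables so that the edges do not move. Take smooth cutoffs $\chi_e$ with disjoint compact supports, with $\chi_e=1$ near $t_e(\theta_0)$. Define
$$\pi_\theta(t)=t+\sum_{e=(j,\pm)}\chi_e(t)\Big\{w_j\theta+\frac{\lambda_j(\theta)}{\lambda_j(\theta_0)}(t-w_j\theta_0)-t\Big\}.$$
For small $\mathcal V$, this is an increasing diffeomorphism taking each $t_e(\theta_0)$ to $t_e(\theta)$. Let
$$\omega(t)=\sum_j\big(1-\tau_j(\theta_0,t)^2\big)_+^\gamma,\qquad V_\theta[u](t)=\frac{\pi_\theta'(t)\,U_\theta[u](\pi_\theta(t))}{\omega(t)}\quad\text{on }\{\omega>0\}.$$
By homogeneity, $M(\theta,u)=\int\omega\,\Phi(V_\theta[u])$.

Let $t$ lie in the projection of $A_j$ under $\theta_0$. Near either end of that interval, $\tau_j(\theta,\pi_\theta(t))$ does not depend on $\theta$. Elsewhere it stays in a compact subset of $(-1,1)$. So no singular factor in (4) is ever differentiated, and
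$$|\partial^qV_\theta[\Delta](t)|\lesssim\|\Delta\|_q,\qquad q=0,1,2,$$
for every $\Delta\in C^2$, with derivatives continuous in $\theta$. For $u\in\mathcal W$, the values of $V_\theta[u]$ stay in a compact convex subset of $\{D>0,\ N/D\in I\}$, where $\Phi$ is $C^3$.

We may thus differentiate twice under the integral, which gives part 2. Finally, expand $\partial M=\int\omega\,\Phi'(V_\theta)\cdot\partial V_\theta$ in $\Delta$. The remainder is $O(\|\Delta\|_0\|\Delta\|_1)$, and the linear term is
$$\partial\int\omega\,\Phi'(V_\theta[u])\cdot V_\theta[\Delta]=\partial\int\Phi'(U_\theta[u])\cdot U_\theta[\Delta]=L_{\theta,u}(\Delta).\qquad■$$

The proof used only that the edges are distinct. Under the rest of Assumption 2, shrink $\mathcal V$ and then $\eta_0$. Parts 1 and 2 show that, for $u\in\mathcal W$, the function $M(\cdot,u)$ is uniformly strongly concave on $\mathcal V$ and has a unique global maximizer, interior to $\mathcal V$. The first-order conditions and part 3 then give
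$$\tilde\theta_\psi(u')-\tilde\theta_\psi(u)=\bar H^{-1}\big\{L_{\theta_\psi(u),u}(\Delta)+O(\|\Delta\|_0\|\Delta\|_1)\big\}. \tag{5}$$
Here $\bar H$ is the average of $-\partial^2M(\cdot,u')$ between the two maximizers. Its eigenvalues are bounded away from zero and infinity.

For $e=(j,\pm)$, let $\delta_e(t)=\pm(t_e-t)$ be the distance to the edge, counted positively inwards.

**Lemma 3** *$L_{\theta,u}$ is integration against a matrix-valued measure $\nu$ of bounded total variation, which has the following form.*

1. *If $k=1$, then $L_{\theta,u}(\Delta)=\sum_{(e,l)}\kappa_{el}\,\big(\Omega_e\cdot\Delta(x_{el})\big)$ plus an integral against a bounded density.*
2. *If $k\ge2$, then*
$$L_{\theta,u}(\Delta)=\int C'(r)(\Delta_2-r\Delta_1)\,\dot r\,dx,$$
*where $\Delta=(\Delta_1,\Delta_2)$, $r=r_\theta(x\theta)$ and $\dot r(x)=\partial[r_\theta(x\theta)]$. For $k\ge3$, $\dot r$ is bounded. For $k=2$,*
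$$\dot r(x)=\sum_{e\text{ covered}}c_e\,(\tilde x_e-\tilde x)\,\delta_e(x\theta)^{-1/2}\,1\{\delta_e(x\theta)>0\}+O(1), \tag{6}$$
*where $c_e$ is bounded and is nonzero exactly when $e$ is active.*

**Proof:** Let $k=1$, and orient the cells so that $\alpha_j=1$ on $\mathcal V$. The coordinate of $x_{el}$ is $z_{el}(\theta)=(t_e-w_l\theta)/\lambda_l$, and $\partial z_{el}=\kappa_{el}$. By (4), on the cell $A_l$ and off the curves $z=z_{el}(\theta)$,
$$a_\theta(z)=a^\circ_\theta(z)+\sum_e\Omega_e(\theta)\,1\{z\le z_{el}(\theta)\}. \tag{7}$$
The sum is over the crossings $(e,l)$. The function $a^\circ$ is Lipschitz in $(\theta,z)$ and is $C^1$ off these curves. Leibniz's rule gives part 1.

Let $k\ge2$. We first check that $\bar u_j$ is Lipschitz up to $\tau=\pm1$. The only singular term in its $\tau$-derivative is
$$-\tau(1-\tau^2)^{-1/2}\int\nabla u_j\big(\tau\alpha+\sqrt{1-\tau^2}\,O_\alpha v\big)\cdot O_\alpha v\,dv.$$
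Since $\int v\,dv=0$, we may subtract $\nabla u_j(\tau\alpha)$ inside the integral. The term is therefore $O(\|u\|_2)$.

It follows that $\dot r$ is bounded away from the edges. It is also bounded near an uncovered edge, where $r_\theta$ is the ratio of the two components of a single $\bar u_j$.

Near a covered edge, write $\delta=\delta_e(t)$. By (4),
$$U_\theta=(D^e,D^er^e_\theta)+\delta_+^\gamma\,(G_1,G_2).$$
The first term is $C^s$ in $(\theta,t)$, and $G$ is Lipschitz on $\{\delta\ge0\}$. Both $D^e$ and $G_1$ are bounded below, and $G_2/G_1=m(x_e)$ at $\delta=0$. Hence
$$r_\theta=r^e_\theta+\delta_+^\gamma\,\frac{G_2-r^e_\theta G_1}{D^e+\delta_+^\gamma G_1}. \tag{8}$$
For $k\ge3$ this is Lipschitz. For $k=2$, the fraction equals its value at $\delta=0$ plus $O(\delta^{1/2})$, and its gradient is $O(\delta^{-1/2})$. Since $\partial[\delta_e(x\theta)]=\pm(\tilde x_e-\tilde x)$, we obtain (6) with
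$$c_e=\pm\frac{G_1}{2D^e}\big\{m(x_e)-r_\theta^e(t_e)\big\},$$
evaluated at the edge.

It remains to justify differentiating under the integral. Along a segment of orientations, $\delta_e(x\theta)$ is analytic, so $r_\theta(x\theta)$ is absolutely continuous. Its gradient is bounded in $L^{3/2}(dx)$ and, at each $\theta$, is continuous in $\theta$ for almost every $x$. The theorems of Fubini and Vitali apply. Finally, $\partial a_\theta=C'(r)(-r,1)\,\dot r$. ■

**Proof of Lemma 1:** Part 1 follows from Lemma 2 and the continuity of $u\mapsto\theta_\psi(u)$.

For part 2, let $e=(j,\pm)$ be covered and inactive. Add $\varepsilon\varphi$ to $m_0$, where $0\le\varphi\le1$ is smooth, is supported in $A_j$, and equals one near $x_e(\theta_0)$. This leaves the functions $r^e_\theta$ unchanged. By (5), the maximizer moves by at most a constant times $\varepsilon|\nu|(\operatorname{supp}\varphi)$, plus $O(\varepsilon^2)$.

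The measure $\nu$ has no atom at $x_e$, so $|\nu|(\operatorname{supp}\varphi)$ can be made arbitrarily small. The map $\theta\mapsto m_0(x_e(\theta))-r_\theta^e(t_e(\theta))$ is Lipschitz and vanishes at $\theta_0$. At the new maximizer, the perturbed difference is therefore at least $\varepsilon/2$ for small $\varepsilon>0$.

For part 3, take $f$ uniform on $\mathbb B\times\{0,1\}$ and $\theta^*$ such that $X\theta^*=Z^{(1)}+W$, where $X=(Z^{(1)},\dots,Z^{(k)},W)$. Let $m(x)=\mu+c\,x\theta^*$, with $\mu\in I$ and $c\neq0$ small. The edges are $-1,0,1,2$, and two of them are covered.

Since $\psi(m,m)-\psi(m,r)\gtrsim(m-r)^2$ on compact subsets of $I$,
$$M(\theta^*,u)-M(\theta,u)\gtrsim(\tilde\theta-\tilde\theta^*)^T\Sigma(\theta)(\tilde\theta-\tilde\theta^*),\qquad\Sigma(\theta)=E\operatorname{var}(\tilde X|X\theta).$$
The matrix $\Sigma$ is continuous, by Lemma 2.1 applied to least squares. It is positive definite at $\theta^*$. Indeed, $(Z^{(2)},\dots,Z^{(k)})$ has a density given $(Z^{(1)},W)$, and both values of $W$ occur when the index lies in $(0,1)$. So Assumption 2 holds with $\Theta$ a small ball around $\theta^*$, and part 2 applies.

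The same argument works for the unit discs centered at $(0,0)$ and $(1,3)$, with $\theta^*=(1,0)$. ■

**Proof of Theorem 1:**

**STEP 1: the upper bound.** Let $u\in\mathcal U(\eta)$, with $\eta\le\eta_0/2$. We have
$$E\check u_j(z)=\sum_{q=1}^p(-1)^{q+1}\binom pq\int u_j\big(z+qh(v-z)\big)\varpi(v)\,dv,$$
and all the arguments lie in $\mathbb B$ by convexity. For a derivative $\mathsf D$ of order $o\le2$, the bias of $\mathsf D\check u_j(z)$ is, up to sign, an average of $p$th differences with step $h$ of
$$y\mapsto(1-y)^o(\mathsf Du_j)\big(z+y(v-z)\big).$$
This bias is therefore $O(h^{s-o})$.

The variable $Y$ has a uniformly bounded conditional exponential moment. Bernstein's inequality on a grid of polynomial size thus gives, with probability $1-O(1/n)$,
$$\|\check u-u\|_o\lesssim h^{-o}\Big(\frac{\log n}{nh^k}\Big)^{1/2},\qquad o=0,1,2. \tag{9}$$
Because $s>k+1$, our choices of $h$ give
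$$\frac{\log n}{nh^{k+4}}\to0,\qquad \frac{\log n}{nh^{k+1}}=o(\rho_n).$$
On the event (9), it follows that $\check u\in\mathcal W$ and that the remainder in (5) is $o(\rho_n)$. The complementary event contributes $O(1/n)$ to the risk.

The linear term $L(\check u-u)$ has mean $O(h^s)=O(\rho_n)$. Since $|K_h^*(z,z')|\lesssim h^{-k}1\{|z-z'|\le2ph\}$, its variance is at most a constant times
$$\frac1n\sum_j\int_{\mathbb B}\Big[h^{-k}\,|\nu_j|\{z:|z-z'|\le2ph\}\Big]^2dz',$$
where $\nu_j$ is the restriction of $\nu$ to cell $j$. Lemma 3 gives three cases.

- For $k=1$, the atoms give a variance $O(1/(nh))$.
- For $k=2$, the bracket is $\lesssim1+\sum_e(h+|\delta_e|)^{-1/2}$, which gives $O(n^{-1}\log(1/h))$.
- For $k\ge3$, the bracket is bounded, which gives $O(1/n)$.

In each case the variance is $O(\rho_n^2)$, uniformly in $u$.

**STEP 2: the lower bound.** We compare $u_0$ with $u_1=u_0+(0,\phi_n)$, where $\phi_n\in C^\infty$. The design density is unchanged, and the Kullback–Leibler divergence is $\lesssim\int\phi_n^2$. Write $L=L_{\theta_0,u_0}$. By (5) and Proposition 1, it suffices to achieve, for each small fixed $\varepsilon>0$ and all large $n$,
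$$\|\phi_n\|_s\lesssim\varepsilon,\qquad n\!\int\!\phi_n^2\lesssim\varepsilon^2,\qquad |L(0,\phi_n)|\gtrsim\varepsilon\rho_n,\qquad\|\phi_n\|_0\|\phi_n\|_1=o(\rho_n). \tag{10}$$
Let $e$ be an active edge, covered by the cell $A_l$.

*The case $k=1$.* Take $h=n^{-1/(2s+1)}$ and a smooth compactly supported $\varphi$ with $\varphi(0)=1$. Put $\phi_n=\varepsilon h^s\varphi((z-z_{el})/h)$ on $A_l$, and zero elsewhere. By Lemma 3,
$$L(0,\phi_n)=\varepsilon h^s\,\Omega_{e,2}\,\kappa_{el}+O(h^{s+1}). \tag{11}$$
The other conditions in (10) follow from $nh^{2s+1}=1$ and $h^{2s-1}=o(h^s)$.

*The case $k=2$.* Choose $x^*$ in the relative interior of $A_l$ with $x^*\theta_0=t_e$. Some component of $\tilde x_e-\tilde x^*$ is nonzero. Take a smooth $\varphi\ge0$ on $A_l$ with $\varphi(x^*)>0$. Choose its support so small that this component of $\tilde x_e-\tilde x$ keeps its sign there, and that $x\theta_0$ stays away from the other edges.

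Let $0\le\chi\le1$ be smooth, equal to zero on $(-\infty,1]$ and to one on $[2,\infty)$. With $\delta=\delta_e(x\theta_0)$ and $h=n^{-1/(4s+2)}$, put
$$\phi_n(x)=\varepsilon\,(n\log n)^{-1/2}\,\varphi(x)\,\delta^{-1/2}\chi(\delta/h).$$
Then $\|\phi_n\|_o\lesssim\varepsilon n^{-1/2}h^{-o-1/2}$ for $0\le o\le s$. This gives the first and last conditions in (10). Next,
$$n\int\phi_n^2\lesssim\varepsilon^2\frac{\log(1/h)}{\log n}\lesssim\varepsilon^2.$$
By (6), the chosen component of $L(0,\phi_n)$ has modulus at least
$$\varepsilon(n\log n)^{-1/2}\{c\log(1/h)-O(1)\}\gtrsim\varepsilon\rho_n,$$
for some $c>0$.

*The case $k\ge3$.* It suffices to show that $\dot r$ does not vanish almost everywhere. We can then take $\phi_n=\varepsilon n^{-1/2}\varphi$, with a fixed smooth $\varphi$ such that $L(0,\varphi)\ne0$.

Off the edges, $\dot r(x)=(\partial r_\theta)(x\theta)+r_\theta'(x\theta)\tilde x$ is continuous, and $\tilde x$ varies along the level sets of the index. So $\dot r=0$ would force $r_{\theta_0}'=0$ between edges. Then $r_{\theta_0}$, which is continuous at $t_e$, would be constant near $t_e$.

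The $C^s$ function $r^e_{\theta_0}$ equals that constant for $\delta<0$. Hence $r_{\theta_0}-r^e_{\theta_0}=O(\delta^s)$ as $\delta\downarrow0$. But (8) shows that this difference has exact order $\delta^\gamma$, and $\gamma<s$. This contradiction completes the proof of a).

**STEP 3: part b).** For each integer $N$, let
$$F_N=\big\{m\in\mathcal O:\ P_m(\sqrt n\,|\theta_n^*-\theta_\psi|>N)\le1/4\ \text{ for all }n\ge N\big\}.$$
The target is continuous in $m$, and so is the law of the sample in total variation. By Fatou's lemma, $F_N$ is closed in $\mathcal O$.

If $F_N$ had an interior point, it would contain all smooth functions in some $C^{s'}$ ball around that point, with $s'>3$. Apply Step 2 at that point, with smoothness $s'$. For large $n$, it yields two members of $F_N$ whose error probabilities add up to at least $3/4$, because $\sqrt n\rho_n\to\infty$. This is impossible.

So each $F_N$ is nowhere dense. Every $m$ at which the estimator is root-$n$ consistent belongs to some $F_N$. ■

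For Theorem 2, let $k=1$ and $u=u_0$. Write $T=X\theta$, $U=U_\theta$ and $\bar U=K_h*U$. Put
$$\psi_\theta=\Phi'(U(T))\cdot\xi,\qquad \mathcal B(\theta,h)=\int_{\{D_\theta>0\}}\mathsf d(U,\bar U)\,dt.$$

**Lemma 4** *For every $\varepsilon>0$, uniformly in $\theta\in\Theta$ and $an^{-1/2}\le h\le b_n$,*
$$\hat S(\theta,h)=P_n\psi_\theta-\mathcal B(\theta,h)-\frac{\Gamma_2(\theta)}{nh}+O_P\big(n^\varepsilon\sqrt{h/n}\big). \tag{12}$$
*Moreover, $\mathcal B=O(h)$ and $\sup_\Theta|P_n\psi_\theta-M(\theta,u_0)|=o_P(1)$. On $\mathcal V$,*
$$\mathcal B(\theta,h)=hF(\theta,h)+O(h^4), \tag{13}$$
*where $F$ is $C^2$ up to $h=0$ and $F(\theta,0)=\Gamma_1(\theta)$.*

**Proof:** On the support of $T$, both $U$ and $\bar U$ stay in a fixed compact subset of the open cone on which $\Phi$ is $C^3$. Let $\mathcal E_h$ be the set of points within distance $h$ of an edge. It has length $O(h)$, and
$$|U-\bar U|\lesssim h^2+1_{\mathcal E_h}. \tag{14}$$
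In particular, $\mathcal B=O(h)$.

For $\theta\in\mathcal V$, the complement of $\mathcal E_h$ contributes $O(h^4)$ to $\mathcal B$. Near an edge, substitute $t=t_e+hv$, so that
$$\bar U(t)=\int K(w)\,U_\theta\big(t_e+h(v-w)\big)dw.$$
The map $(\theta,y)\mapsto U_\theta(t_e(\theta)+y)$ is $C^2$ on each side of $y=0$, up to the boundary. This gives (13). An uncovered edge contributes nothing to $F(\theta,0)$, since the two arguments of $\mathsf d$ are then proportional.

*Uniformity.* We shall bound the $L^p$ norms of the random terms at fixed $(\theta,h)$, for every $p$, up to a factor $n^{1/p}$. Markov's inequality makes these bounds uniform on any grid of polynomial size, at the cost of a factor $n^\varepsilon$.

Apart from $\psi_\theta$, all the kernels below and their Hoeffding projections are Lipschitz in $(\theta,h)$. Their Lipschitz constants are polynomial in $n$ and in the $|\xi_i|$. For $\psi_\theta$, formula (4) gives
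$$\sup_{|\theta'-\theta|\le\delta}|\psi_{\theta'}-\psi_\theta|\lesssim|\xi|\big(\delta+1\{T\in\mathcal E_{c\delta}\}\big).$$
For $\delta\le n^{-2}$, Proposition 2 shows that the empirical mean of the right side is $O_P(n^{\varepsilon-1})$ uniformly on the grid. A fine enough polynomial grid therefore suffices. The same argument proves the uniform convergence of $P_n\psi_\theta$.

*Expansion.* Put
$$\zeta_i(t)=\xi_iK_h(t-T_i)-\bar U(t),\qquad R_i=\frac1{n-1}\sum_{i'\ne i}\zeta_{i'}(T_i).$$
Then $\hat S=n^{-1}\sum_i\Phi'(\bar U(T_i)+R_i)\cdot\xi_i$. Proposition 2, applied conditionally on $T_i$, gives $\max_i|R_i|=O_P(n^\varepsilon(nh)^{-1/2})$ uniformly. In particular, $\hat S$ is well defined with probability tending to one.

Since $\Phi'''$ is locally Lipschitz,
$$\hat S=S_0+S_1+S_2+O_P\big(n^{3\varepsilon}(nh)^{-3/2}\big),$$
where, with all derivatives evaluated at $\bar U(T_i)$,
$$S_0=\frac1n\sum_i\Phi'\cdot\xi_i,\qquad S_1=\frac1n\sum_i\Phi''[\xi_i,R_i],\qquad S_2=\frac1{2n}\sum_i\Phi'''[\xi_i,R_i,R_i].$$
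Because $h\gtrsim n^{-1/2}$, each of $(nh)^{-3/2}$, $n^{-1}h^{-1/2}$ and $n^{-1}$ is $O(\sqrt{h/n})$. We now apply Proposition 2 term by term.

*The order of $S_0$.* The difference $S_0-P_n\psi_\theta$ is an average of variables with mean $-\mathcal B$. By (14), they have $L^2$ norm $O(\sqrt h)$ and $L^p$ norm $O(1)$. The centered average has $L^p$ norm $O(\sqrt{h/n}+n^{-1+1/p})$.

*The order of $S_1$.* This is a $U$-statistic with kernel $\Phi''(\bar U(T_1))[\xi_1,\zeta_2(T_1)]$, which is centered given observation 1. Homogeneity gives $\Phi''(\bar U)\bar U=0$. Hence the conditional mean given observation 2 is
$$\int_{\{D_\theta>0\}}\Phi''(\bar U)[U-\bar U,\zeta_2]\,dt=O\big(|\xi_2|(h+1\{T_2\in\mathcal E_{2h}\})\big).$$
It is handled as for $S_0$. The degenerate part of the kernel has $L^2$ norm $O(h^{-1/2})$ and $L^p$ norm $O(h^{-1})$. It contributes $O(n^{-1}h^{-1/2}+n^{-1+1/p})$.

*The order of $S_2$.* The terms with three distinct indices have kernel $\Phi'''[\xi_1,\zeta_2(T_1),\zeta_3(T_1)]$. It is centered in observation 2 and in observation 3, so only two Hoeffding projections remain.

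The projection on $(2,3)$ is
$$O\big(|\xi_2||\xi_3|(1+h^{-1}1\{|T_2-T_3|\le2h\})\big),$$
and is handled like the degenerate part of $S_1$. The projection on $(1,2,3)$ has $L^2$ norm $O(h^{-1})$ and $L^p$ norm $O(h^{-2})$. It contributes $O(n^{-1+1/p})$.

The remaining terms equal $1/(2(n-1))$ times a $U$-statistic with kernel $\Phi'''[\xi_1,\zeta_2(T_1),\zeta_2(T_1)]$. This kernel has $L^p$ norm $O(h^{-2})$, and its first-order projections have $L^p$ norm $O(h^{-1})$. The centered contribution is therefore $O(n^{-1+1/p})$.

For the mean, note that off $\mathcal E_h$,
$$E\,\zeta_2(t)^{\otimes2}=h^{-1}\Big(\int K^2\Big)D_\theta(t)\,E(\xi^{\otimes2}|T=t)+O(1),$$
while on $\mathcal E_h$ this expectation is $O(1/h)$. Homogeneity and direct differentiation give
$$\Phi'''(U)[U,\xi,\xi]=-\Phi''(U)[\xi,\xi]=-C'(r_\theta)(Y-r_\theta)^2/D_\theta.$$
Thus $ES_2=-\Gamma_2(\theta)/(nh)+O(1/n)$. As $\varepsilon$ is arbitrary, (12) follows. ■

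**Proof of Theorem 2:**

**STEP 1: the bandwidth.** By Lemma 4, $\hat S(\theta,h)$ converges uniformly to $M(\theta,u_0)$. Hence $\hat\theta\to\theta_0$ in probability. By (4), $\Gamma_2$ is Lipschitz on $\mathcal V$. Relations (12) and (13) then give, uniformly in $h\in[a_n,b_n]$,
$$P_n\psi_{\hat\theta}-\hat S(\hat\theta,h)=\Big\{\Gamma_1(\theta_0)h+\frac{\Gamma_2(\theta_0)}{nh}\Big\}(1+o_P(1)).$$
Since $\hat h$ minimizes the left side, a) follows.

**STEP 2: the empirical process.** Let $G_n(\theta)=(P_n-P)(\psi_\theta-\psi_{\theta_0})$ and $y=\tilde\theta-\tilde\theta_0$. By (7), $\psi_\theta-\psi_{\theta_0}$ equals
$$\sum_{(e,l)}(\Omega_e(\theta_0)\cdot\xi)\,1\{X\in A_l\}\big(1\{Z\le z_{el}(\theta)\}-1\{Z\le z_{el}(\theta_0)\}\big) \tag{15}$$
plus a remainder. The remainder consists of a Lipschitz parametric family and of indicators of intervals multiplied by $(\Omega_e(\theta)-\Omega_e(\theta_0))\cdot\xi$.

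For $|y|\le\delta$, both classes are Euclidean with constants independent of $\delta$. The envelope has $L^2$ norm $O(\sqrt\delta)$ for (15) and $O(\delta)$ for the remainder. Proposition 3.1 gives $E\sup_{|y|\le\delta}|G_n|\lesssim\sqrt{\delta/n}$. Summing Markov's inequality over the dyadic shells $|y|\asymp2^qn^{-1/3}$ yields, for every $\varepsilon>0$,
$$|G_n(\theta)|\le\varepsilon|y|^2+O_P(n^{-2/3})\qquad\text{uniformly on }\mathcal V. \tag{16}$$

Now set $y=n^{-1/3}v$, with $v$ in a compact set. The remainder contributes $O_P(n^{-5/6})$ to $G_n$. Apply Proposition 3.2 to $n^{1/6}$ times (15). The envelope is a constant times
$$n^{1/6}|\xi|\sum_{(e,l)}1\{X\in A_l,\ |Z-z_{el}(\theta_0)|\le cn^{-1/3}\},$$
and it satisfies the conditions of that proposition. The intervals in (15) have signed lengths $n^{-1/3}\kappa_{el}\cdot v+O(n^{-2/3})$, and they shrink to distinct points $x_{el}$. This gives equicontinuity and the limiting covariances. Hence
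$$n^{2/3}G_n\Rightarrow\mathbb G(v)=\sum_{(e,l)}\sigma_{el}\mathbb W_{el}(\kappa_{el}\cdot v).$$

**STEP 3: the orientation.** Let $\beta\ne1/3$ and $c_n=\max(a_n,n^{-1/3})$. For small $\varepsilon$ we have $n^\varepsilon\sqrt{a_n/n}=o(c_n^2)$. Also $1/(n\hat h)=o_P(c_n)$. By Lemma 4 and Step 1, uniformly on $\mathcal V$,
$$\hat S(\theta,\hat h)-\hat S(\theta_0,\hat h)=M(\theta,u_0)-M(\theta_0,u_0)+G_n(\theta)-\hat h\,\partial\Gamma_1(\theta_0)\cdot y+o_P(|y|^2+c_n^2).$$
The left side is nonnegative at $\hat\theta$. Strong concavity and (16) give $\hat\theta-\theta_0=O_P(c_n)$.

Put $y=c_nv$ and divide by $c_n^2$. If $\beta<1/3$, the limit is $-\frac12v^THv-\partial\Gamma_1(\theta_0)\cdot v$, which proves c). If $\beta>1/3$, the limit is $\mathbb G(v)-\frac12v^THv$.

The latter process is continuous and tends to $-\infty$ at infinity. The process $\mathbb G$ depends only on the projection of $v$ on the span of those $\kappa_{el}$ with $\sigma_{el}>0$. For a given projection, the quadratic term has a unique maximizer. Proposition 3.4, applied on the span, then gives uniqueness.

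Along a suitable line through zero, $\mathbb G$ is a nondegenerate Brownian motion. So zero is almost surely not a maximizer. Proposition 3.3 now gives b). ■

**Proof of Corollary 1:** Compute the approximation from $(\check\theta,\check u)$, and truncate it to a fixed bounded interval containing the values of every $g_u$. Use zero if it is undefined. On the event (9), formula (4) bounds its error by a constant times $\|\check u-u\|_0+|\check\theta-\theta_\psi|$, outside a set of measure $O(|\check\theta-\theta_\psi|)$. By (9) and Theorem 1, the risk is $O(\rho_n)$.

For the lower bound, use the two laws constructed for $k=1$ in Step 2 of the proof of Theorem 1. By (5) and (11), the jump position $z_{el}$ differs between them by
$$\varepsilon\rho_n\,\Omega_{e,2}\,\kappa_{el}^T\bar H^{-1}\kappa_{el}+o(\rho_n),$$
which has exact order $\rho_n$. Between the two positions, one approximation tends to $r_{\theta_0}(t_e-)$ and the other to $r_{\theta_0}(t_e+)$. These limits differ, so $\int(g_{u_1}-g_{u_0})^2\gtrsim\rho_n$. Proposition 1, applied in $L^2$, completes the proof. ■
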